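\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\he}{\hat\varepsilon}
\newcommand{\hF}{\widehat F}
\newcommand{\hQ}{\widehat Q}
\newcommand{\tF}{\widetilde F}
\newcommand{\tQ}{\widetilde Q}
\newcommand{\bF}{\overline F}
\newcommand{\bQ}{\overline Q}
\newcommand{\hC}{\widehat C}
\newcommand{\Csoft}{\widehat C_{\mathrm{soft}}}
\newcommand{\gap}{\operatorname{gap}}
\allowdisplaybreaks

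\title{Near-$1/n$ Coverage for Localized Spatial Conformal Prediction\\ under Pairwise Mixing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Localized Spatial Conformal Prediction (LSCP) builds a prediction interval from weighted quantiles of $n$ spatially dependent residuals. The coverage gap bound of Jiang and Xie is at best of order $n^{-2/7}$, apart from the error of the fitted model. We show that a randomized choice of the two quantile levels reduces the gap to $O(n^{-1}\log^2 n)$, with expected width close to that of the shortest interval. The proof needs strong mixing only between pairs of sites, and it allows arbitrary designs and unequal weights. For fixed quantile levels we determine the worst-case gap under the conditions of Jiang and Xie: its exact order is $n^{-1/3}$. For levels that exactly minimize the width, we show that the gap need not vanish at all. Finally, a lower bound over all interval procedures shows that our trade-off between coverage gap and accuracy of the interval is optimal up to logarithms.
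\end{abstract}

\section{Introduction}

A prediction at an unmonitored location is of little use without a statement of its uncertainty. Conformal prediction \citep{vovk} supplies one for any fitted model, provided that calibration and test residuals are exchangeable. In spatial problems this symmetry is lost when the sites are fixed, or when nearby residuals receive more weight. One then has to bound the \emph{coverage gap}, the distance between the true and the nominal coverage.

\citet{jx} introduced Localized Spatial Conformal Prediction (LSCP) for this setting. For a stationary, spatially mixing noise field, their main result (Theorem 4.6 of the arXiv version) bounds the conditional coverage gap by
\begin{equation}\label{eq:jx}
4L\delta_n+6M_n n^{\frac{1+\gamma}{2}}+C\,n^{-\frac{2\gamma}{3}}(\log_2 n+2)^{\frac43}.
\end{equation}
Here $\delta_n$ measures the error of the fitted model, $L$ bounds the noise density, and the largest weight $M_n$ must be $o(n^{-(1+\gamma)/2})$. The most favorable case, $M_n=1/n$ and $\gamma=3/7$, gives $n^{-2/7}$ up to logarithms. Exchangeable data would give $1/n$.

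This paper shows that the attainable rate depends on how the miscoverage is split between the two tails. LSCP assigns mass $\beta$ to the lower tail and picks the $\beta$ that minimizes the width. Our contributions are the following.
\begin{itemize}
\item {\it A near-$1/n$ guarantee:} We replace the minimizer by a smooth random choice of $\beta$. The last two terms of \eqref{eq:jx} then become $O(M_n\log^2(e/M_n))$. Only pairwise mixing is used, and no decay rate is imposed on the weights. The result also covers lattice designs, where \eqref{eq:jx} is vacuous.
\item {\it The exact rate for fixed $\beta$:} Without randomization, these terms become $O(M_n^{1/3})$, and the order $n^{-1/3}$ is attained by a stationary field. On separated designs with faster mixing they become $O(M_n^{1/2})$.
\item {\it Optimality:} Any procedure whose interval is within $h$ of the oracle in content and length has worst-case gap at least of order $\min\{n^{-1/3},(nh^2)^{-1}\}$. Our procedure matches this up to logarithms for $h\ge n^{-1/3}$. The exact width minimizer can lose a constant amount of coverage, so \eqref{eq:jx}, whose proof treats $\beta$ as a constant, does not hold for it.
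\end{itemize}

\subsection{Literature}

\paragraph{\it Coverage gaps for time series.}
\citet{barber23} bound the gap of weighted conformal prediction by total variation distances. Under summable strong mixing, \citet{enbpi} obtain the rate $n^{-1/3}\log^{2/3}n$, which reappears in \citet[Theorem B.19]{meyer}. Under functional dependence, \citet[Theorem 1]{zhai} obtain $n^{-1/3}$, and $n^{-1/2}$ under further density conditions. Our fixed-$\beta$ upper bounds are spatial, weighted counterparts of these two results. Under $\beta$-mixing of the entire past and future, \citet{oliveira} obtain rates up to $n^{-1/2}$. \citet{bp} improve the coverage loss to $\min_k\{k/(n+1)+2\beta_{\rm mix}(k)\}$. This is $n^{-\theta/(\theta+1)}$ when $\beta_{\rm mix}(k)\asymp k^{-\theta}$, and $n^{-1}\log n$ under geometric decay. For the randomized interval we get $n^{-1}\log^2n$ for every $\theta>1$, from two-site coefficients alone.

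\paragraph{\it Spatial and localized methods.}
\citet{mao} use exchangeability of independently sampled sites and its local version under infill. \citet{guan} and \citet{hore} localize conformal prediction for i.i.d.\ data, the latter by randomizing the center of the kernel. \citet{sen} get exact coverage on any design when the residual field is elliptical with a correctly specified covariance. We use no distributional model.

\paragraph{\it Borrowed tools.}
Our selection step is the exponential mechanism of \citet{mt}. \citet{hegazy} applied it to choose among conformal sets, and analyzed it through stability. We analyze it by a second-order expansion. The dyadic argument with random signs comes from \citet{rio} and is also used by \citet{jx}. The cone argument is that of \citet{stone}. Our lower bound hides joint dependence from small sets of sites, in the spirit of \citet{janson}, and it is built on the hard-core process of \citet{matern}.

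\section{Problem setup}

We observe features and responses $(X(s_i),Y(s_i))$ at distinct calibration sites $s_1,\dots,s_n\in\R^d$, and the feature $X(s_0)$ at a test site $s_0$. The sites may be fixed or random, and $d_{ij}=|s_i-s_j|$. Given $\alpha\in(0,1)$, we want a short interval $\hC$ for which
\[
\Pb\big(Y(s_0)\in\hC\mid X(s_0)\big)
\]
is close to $1-\alpha$. A bound on this conditional gap gives a bound on the marginal gap by averaging. For a randomized interval, the probability includes the randomization.

\section{Method}

\subsection{Background: LSCP}
Let $\hat f$ be a pre-trained model, and let $\he_i=Y(s_i)-\hat f(X(s_i))$ for $0\le i\le n$. Given weights $w_i\ge0$ with $\sum_{i=1}^nw_i=1$, put
\[
\hF(y)=\sum_{i=1}^n w_i\one\{\he_i\le y\},\qquad \hQ(p)=\inf\{y:\hF(y)\ge p\}.
\]
Each $\beta\in[0,\alpha]$ defines an interval
\[
\hC_\beta=\hat f(X(s_0))+I_\beta,\qquad I_\beta=\big[\hQ(\beta),\,\hQ(\beta+1-\alpha)\big].
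\]
LSCP reports $\hC_{\beta^*}$, where $\beta^*$ minimizes the length $|I_\beta|$.

\subsection{Proposed method: Soft-LSCP}
We keep the family $\hC_\beta$ and change only the choice of $\beta$. Fix a bandwidth $h\in(0,\alpha/6]$ and a temperature $\tau>0$. Let $\beta_1,\dots,\beta_N$ be $N=\lceil\alpha/(2h)\rceil-2$ equally spaced points running from $3h$ to $\alpha-3h$. Their spacing is at most $2h$. Let $\zeta$ have the triangular density $(1-|x|)_+$ and CDF $K$. For a CDF $F$, define
\begin{equation}\label{eq:psi}
\psi_k(u)=K\Big(\frac{u-\beta_k}{h}\Big)-K\Big(\frac{u-\beta_k-1+\alpha}{h}\Big),\qquad W_k(F)=\int\psi_k(F(y))\,dy .
\end{equation}
The integral is finite because $\psi_k$ vanishes outside $[2h,1-2h]$. The number $W_k(\hF)$ is the mean length of $I_{\beta_k+h\zeta}$ over $\zeta$, and it is a finite sum over the sorted residuals.

\begin{algorithm}[ht]
\caption{Soft-LSCP}
\begin{algorithmic}[1]
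\Require Residuals $\he_1,\dots,\he_n$, weights $w_1,\dots,w_n$, level $\alpha$, parameters $h,\tau$
\State Compute $W_1(\hF),\dots,W_N(\hF)$.
\State Draw $k$ with probability $\hat p_k\propto\exp(-W_k(\hF)/\tau)$.
\State Draw $\zeta$ independently and return $\Csoft=\hC_{\beta_k+h\zeta}$.
\end{algorithmic}
\end{algorithm}

The output always spans quantile levels exactly $1-\alpha$ apart. Its expected width is close to that of LSCP run at level $1-\alpha+4h$.

\begin{proposition}[Width]\label{prop:width}
For every data set,
\[
\E\big[\,|\Csoft|\;\big|\;\text{data}\big]\le\min_{0\le\beta\le\alpha-4h}\big\{\hQ(\beta+1-\alpha+4h)-\hQ(\beta)\big\}+\tau\log\frac{\alpha}{2h}.
\]
\end{proposition}

\subsection{Comparison with related methods}
Table~\ref{tab} compares the guarantees. The gain comes from smoothness. The chance that $\Csoft$ covers a given value is a smooth function of $\hF$. The fluctuations of $\hF$, of size $n^{-1/2}$, therefore enter only through their square and through covariances with the test residual. Both are controlled by pairs of sites.

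\begin{table}[ht]
\centering
\caption{Coverage gaps for equal weights, omitting model error. The last three rows are under the conditions of \citet{jx}.}\label{tab}
\vspace{0.05in}
\resizebox{\linewidth}{!}{
\begin{tabular}{llll}
\toprule
 & Dependence & Upper bound & Lower bound proved here\\
\midrule
\citet{jx} & spatial strong mixing & $n^{-2/7}\log^{4/3}n$ & \\
\citet{enbpi} & strong mixing in time & $n^{-1/3}\log^{2/3}n$ & \\
\citet{zhai} & functional dependence in time & $n^{-1/3}$ or $n^{-1/2}$ & \\
\citet{bp} & $\beta$-mixing in time, rate $k^{-\theta}$ & $n^{-\theta/(\theta+1)}$ & \\
\midrule
Minimizer $\beta^*$ & spatial strong mixing & & constant\\
Fixed $\beta$ & spatial strong mixing & $n^{-1/3}$ & $n^{-1/3}$\\
Soft-LSCP, small fixed $h=\tau$ & spatial strong mixing & $n^{-1}\log^2n$ & $n^{-1}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Theoretical results}

\subsection{Setting}
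We work in the additive model $Y(s)=f(X(s))+\eps(s)$. Write $\eps_i=\eps(s_i)$ and $e_i=\he_i-\eps_i=(f-\hat f)(X(s_i))$. Let $\mathcal G$ be the $\sigma$-field generated by all sites, features and weights, together with $\hat f$. We bound
\[
\gap(\hC)=\big|\Pb\big(Y(s_0)\in\hC\mid\mathcal G\big)-(1-\alpha)\big|,
\]
which conditions on more than $X(s_0)$. Let $\bF(y)=\E[\hF(y)\mid\mathcal G]$, let $\bQ$ be its quantile function, and put
\[
D=\hF-\bF,\qquad \|D\|=\sup_y|D(y)|.
\]

\subsection{Preliminary}
\paragraph{\it Spatial mixing.}
For $T_1,T_2\subset\R^d$, let $\tilde\alpha(T_1,T_2)$ be the supremum of $|\Pb(B_1\cap B_2)-\Pb(B_1)\Pb(B_2)|$ over events $B_j$ determined by the noise on $T_j$. It never exceeds $1/4$. If $\xi_j$ is determined by the noise on $T_j$ and takes values in an interval of length $l_j$, Hoeffding's covariance identity gives
\begin{equation}\label{eq:cov}
|\operatorname{Cov}(\xi_1,\xi_2)|\le l_1l_2\,\tilde\alpha(T_1,T_2).
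\end{equation}

\paragraph{\it The condition of Jiang and Xie.}
Following \citet{lahiri}, let $\alpha(r;b)$ be the supremum of $\tilde\alpha(T_1,T_2)$ over sets at distance at least $r$, each a union of three cubes of total volume at most $b$. For $d=1$, each set is an interval of length $b$. \citet{jx} assume a stationary field with
\begin{equation}\label{eq:jxmix}
\alpha(r;b)\le\alpha_1(r)g(b),\qquad \E\,\alpha_1(d_{ij})^2\le M/n^2\quad(1\le i\ne j\le n),
\end{equation}
where $\alpha_1$ is left continuous and decreases to zero. The constant in \eqref{eq:jx} is $C=4+2M+4\sqrt M g(b)$, for a fixed $b$.

\subsection{Assumptions}

\begin{assumption}[Design and weights]\label{a:w}
The noise field is independent of $\mathcal G$, and $\max_iw_i\le M_n$ for a constant $M_n\le1$.
\end{assumption}

No rate is required of $M_n$, so $k$-nearest-neighbor weights may have $k\to\infty$ arbitrarily slowly. The independence makes explicit what the proof of \eqref{eq:jx} uses when it treats weights and features as constants. It cannot be dropped: weights $2/n$ on the smaller half of i.i.d.\ residuals give coverage near $(1-\alpha)/2$. Proposition~\ref{prop:dep} removes the requirement on $\hat f$.

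\begin{assumption}[Estimation quality]\label{a:e}
For a constant $\delta_n$, we have $\sum_{i=1}^nw_ie_i^2\le\delta_n^2$ and $|e_0|\le\delta_n$.
\end{assumption}

The first inequality is implied by the condition $\sum_ie_i^2\le\delta_n^2/M_n$ of \citet{jx}, and the second is theirs.

\begin{assumption}[Common marginal and pairwise mixing]\label{a:m}
Every $\eps(s)$ has the same $L$-Lipschitz CDF $F_\eps$. There is a nonincreasing function $a$ with $a(0)=1/4$ such that $\tilde\alpha(\{s\},\{s'\})\le a(|s-s'|)$ for all $s,s'$.
\end{assumption}

Enclosing points in small cubes shows that \eqref{eq:jxmix} gives this bound with $a(r)=\min\{1/4,\,g(b)\alpha_1(r)\}$ for $r>0$. For $d\ge2$ it also gives the three-site version
\begin{equation}\label{eq:three}
\tilde\alpha(\{s\},\{s',s''\})\le a\big(\min\{|s-s'|,|s-s''|\}\big),
\end{equation}
which we use only where stated. Dependence enters our bounds through
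\[
V_n=\sum_{i,j=1}^nw_iw_j\,a(d_{ij}),\qquad A_n=\sum_{i=1}^nw_i\,a(d_{0i}),\qquad T_n=\sum_{i,j=1}^nw_iw_j\,a\big(\tfrac12\max\{d_{0i},d_{0j}\}\big).
\]
The sensitivity of Soft-LSCP is measured by
\[
\kappa=\frac1h\Big(1+\frac R\tau\Big),\qquad R=\max_k\operatorname{Leb}\big\{y:\ \bF(y)\text{ is within $2h$ of $\beta_k$ or of $\beta_k+1-\alpha$}\big\}.
\]
These sets lie in $\{h\le\bF\le1-h\}$, so $R$ is always finite.

\subsection{Coverage guarantee}

Assumptions \ref{a:w}--\ref{a:m} are in force throughout this subsection. The first lemma controls $D$ uniformly, and also on average at the test residual. The second of these bounds is much smaller than the typical size of $D$.

\begin{lemma}[Weighted empirical process]\label{lem:dyadic}
For every integer $m\ge1$ and measurable $\varphi:\R\to[0,1]$,
\[
\E[\|D\|^2\mid\mathcal G]\le8m^2V_n+2^{-m},\qquad \big|\E[\varphi(\he_0)D(\he_0)\mid\mathcal G]\big|\le4mA_n+2^{-m}.
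\]
The second bound also holds for the left limit $D(\he_0-)$. Neither bound uses Assumption~\ref{a:e}.
\end{lemma}

Let $\Phi(y)$ be the probability, given the data, that the residual interval of Soft-LSCP contains $y$. Its population version is $\Phi_0(y)=\sum_kp_k\psi_k(\bF(y))$, where the probabilities $p_k$ are proportional to $\exp(-W_k(\bF)/\tau)$.

\begin{lemma}[Second-order expansion]\label{lem:exp}
There is a function $\Phi_1$, linear in $D$, such that for all $y$ and all integers $m\ge1$,
\[
|\Phi(y)-\Phi_0(y)-\Phi_1(y)|\le3\kappa^2\|D\|^2,\qquad \big|\E[\Phi_1(\he_0)\mid\mathcal G]\big|\le8\kappa mA_n+2\kappa2^{-m}.
\]
\end{lemma}

These lemmas lead to our main result.

\begin{theorem}[Conditional coverage guarantee]\label{thm:main}
Under Assumptions \ref{a:w}--\ref{a:m}, the following hold for every $n$.
\begin{enumerate}
\item[(a)] For every integer $m\ge1$,
\[
\gap(\Csoft)\le2L\delta_n+\mathcal E_m,\qquad \mathcal E_m=8\kappa mA_n+24\kappa^2m^2V_n+4\kappa^22^{-m}.
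\]
\item[(b)] For every fixed or $\mathcal G$-measurable $\beta$, $\ \gap(\hC_\beta)\le2L\delta_n+4V_n^{1/3}$.
\item[(c)] If \eqref{eq:three} also holds, then for such $\beta$, $\ \gap(\hC_\beta)\le4L\delta_n+6V_n^{1/2}+5T_n^{1/3}$.
\end{enumerate}
\end{theorem}

To state rates, let $\kappa_0$ be $\kappa$ with $R$ replaced by $R_0=F_\eps^{-1}(1-h/2)-F_\eps^{-1}(h/2)+2/(L\sqrt h)$. It depends only on $h$, $\tau$, $L$ and $F_\eps$.

\begin{corollary}[Rates]\label{cor:rate}
Suppose that one of the following holds.
\begin{itemize}
\item[(S)] $\E\big[\sum_{1\le i\ne j\le n}a(d_{ij})^2\mid X(s_0)\big]\le H_0^2$ for a constant $H_0$.
\item[(D)] The calibration sites are at least distance $1$ apart, and $\int_0^\infty r^{d-1}a(r)\,dr<\infty$.
\end{itemize}
Then, wherever the test site lies,
\[
\big|\Pb(Y(s_0)\in\hC\mid X(s_0))-(1-\alpha)\big|\le2L\delta_n+
\begin{cases}
C\kappa_0^2\,M_n\log^2(e/M_n), & \hC=\Csoft,\\[2pt]
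C\,M_n^{1/3}, & \hC=\hC_\beta .
\end{cases}
\]
Under (D), \eqref{eq:three} and $a(r)=O(r^{-3d/2})$, the gap of $\hC_\beta$ is also at most $4L\delta_n+CM_n^{1/2}$. The constant $C$ depends only on $(d,H_0)$ under (S), and on $(d,a)$ under (D). The same bounds hold for marginal coverage, for which (S) is needed only without the conditioning.
\end{corollary}

Condition (S) follows from \eqref{eq:jxmix} with $H_0=\sqrt Mg(b)$. For conditional coverage we read the expectation in \eqref{eq:jxmix} given $X(s_0)$, which changes nothing if the calibration sites are independent of $X(s_0)$. Condition (D) covers a cube of $n$ points in $\mathbb Z^d$. There \eqref{eq:jxmix} forces $M\gtrsim n$ as soon as $\alpha_1(1)>0$, and \eqref{eq:jx} diverges.

If the noise has a finite moment of some positive order, then $R_0$ grows at most polynomially in $1/h$. With $M_n=O(1/n)$, the choice $h=\tau=1/\log n$ then keeps the rate $1/n$ up to logarithms, while both slack terms in Proposition~\ref{prop:width} tend to zero.

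In practice $\hat f$ is often trained on the same realization of the field. This changes only the model error term and a constant.

\begin{proposition}[Model fitted on dependent data]\label{prop:dep}
Remove $\hat f$ from $\mathcal G$, so that it may depend on the noise in any way, and compute $R$ from $F_\eps$ in place of $\bF$. Then
\[
\gap(\Csoft)\le\Big(4\kappa+\frac4\tau+\frac{8L}h\Big)\delta_n^{2/3}+5\mathcal E_m,\qquad
\gap(\hC_\beta)\le(2+4L)\delta_n^{2/3}+4V_n^{1/3}.
\]
\end{proposition}

The exponent $2/3$, familiar from \citet{enbpi}, cannot be improved for $\hC_\beta$. Take i.i.d.\ uniform noise, equal weights and a small $r>0$. Let $\hat f$ lower by $r$ the $\lfloor rn\rfloor$ largest residuals among those of rank at most $\lceil n(\beta+1-\alpha)\rceil$. Then $\delta_n=r^{3/2}$ is allowed, and the coverage tends to $1-\alpha-r$. A term linear in $\delta_n$, as in \eqref{eq:jx}, thus needs a restriction on $\hat f$ such as Assumption~\ref{a:w}.

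\subsection{Lower bounds}

Let $d\ge2$. We use constant features, $f=\hat f=0$, weights $1/n$, and the sites $s_0=0$ and $s_i=(100\cdot3^i,0,\dots,0)$. Call a noise field \emph{admissible} if it is stationary, has marginal density at most $2$, and satisfies $\alpha(r;b)\le\alpha_1(r)g(b)$ for all $r,b>0$, where
\[
g(b)=C_d(1+b)^2,\qquad \alpha_1(r)=\one\{r\le10\}+\tfrac1n\one\{10<r\le3|s_n|\}.
\]
Here $C_d\ge1$ is a sufficiently large constant. Such a field may depend on $n$. It meets all three assumptions of \citet{jx}, with $\delta_n=0$, $M=1$, $L=2$ and a function $g$ that does not depend on $n$. Also $V_n$, $A_n$ and $T_n$ are $O(1/n)$.

A lower bound over all procedures must exclude trivial ones, such as returning $\R$ with probability $1-\alpha$ and the empty set otherwise. For $|\theta|\le1/4$, let $P_\theta$ have density $1+(1+\theta)(\frac12-y)$ on $[0,1]$. Call a possibly randomized interval procedure \emph{$h$-accurate} if, for i.i.d.\ calibration data from any such $P_\theta$, the following holds with probability at least $0.9$. Its interval has $P_\theta$-mass at least $1-\alpha-h$, and is at most $h$ longer than the shortest interval of mass $1-\alpha$.

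\begin{theorem}[Optimality]\label{thm:lower}
Let $d\ge2$ and $\alpha<1/2$. There are positive constants $c,C,h_0,n_0$, depending only on $d$ and $\alpha$, and on $\beta$ in (b), such that the following hold for $n\ge n_0$.
\begin{enumerate}
\item[(a)] Every $h$-accurate procedure with $h\le h_0$ has
\[
\gap\ge c\min\big\{n^{-1/3},\,(nh^2)^{-1}\big\}
\]
for some admissible field with marginal $P_0$. Conversely, Soft-LSCP with $\tau=h\in[n^{-1/2},\alpha/6]$ is $Ch\log(1/h)$-accurate, and its gap is at most $C(nh^2)^{-1}\log^2n$ for all these fields.
\item[(b)] For fixed $\beta\in[0,\alpha)$, some admissible field gives $\Pb(Y(s_0)\in\hC_\beta)\le1-\alpha-cn^{-1/3}$.
\item[(c)] Some admissible field gives $\Pb(Y(s_0)\in\hC_{\beta^*})\le1-\alpha-c$.
\end{enumerate}
\end{theorem}

Part (b) matches Theorem~\ref{thm:main}(b). Since \eqref{eq:jx} tends to zero uniformly over admissible fields, part (c) shows that it fails for $\beta^*$. Any guarantee under these assumptions must therefore alter the selection rule.

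\section{Conclusion}

Under spatial strong mixing, the coverage of a localized conformal interval is governed by how its quantile levels are chosen. Exact width minimization can lose a constant, fixed levels lose $n^{-1/3}$ in the worst case, and a smooth random choice loses at most order $n^{-1}\log^2n$.

Three questions remain open. We do not know whether the logarithms are necessary. Our lower bounds use a fixed design, and independently sampled sites may allow better rates without randomization. Finally, weights trained on the calibration residuals themselves fall outside Assumption~\ref{a:w}, as they fall outside the proof of \eqref{eq:jx}.

\appendix
\section{Proofs}

In the proofs of the upper bounds we condition on $\mathcal G$ and suppress it. Except in Section~\ref{app:dep}, the $e_i$ are then constants, $\bF(y)=\sum_iw_iF_\eps(y-e_i)$ is continuous, and \eqref{eq:cov} applies to functions of the $\he_i$. In particular $\E D(y)^2\le V_n$ for each $y$.

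Translating an interval by $e$ changes its $F_\eps$-mass by at most $L|e|$, because the changes at the two ends have opposite signs. Writing $\bF(I)$ for the $\bF$-mass of $I$, we get
\begin{equation}\label{eq:Delta}
\Delta:=\sup_{I\text{ interval}}\big|\Pb(\he_0\in I)-\bF(I)\big|\le L\sum_iw_i|e_i-e_0|\le2L\delta_n .
\end{equation}

\subsection{Proof of Proposition \ref{prop:width}}
Since $\hF$ is a step function, $y\in I_\beta$ if and only if $\hF(y-)-(1-\alpha)<\beta\le\hF(y)$. Hence
\begin{equation}\label{eq:phi}
\phi_k(y):=\Pb_\zeta(y\in I_{\beta_k+h\zeta})=K\Big(\frac{\hF(y)-\beta_k}{h}\Big)-K\Big(\frac{\hF(y-)-\beta_k-1+\alpha}{h}\Big).
\end{equation}
This equals $\psi_k(\hF(y))$ for all but finitely many $y$, so $W_k(\hF)=\E_\zeta|I_{\beta_k+h\zeta}|$. The expected width is therefore
\[
\sum_k\hat p_kW_k(\hF)=-\tau\log\sum_ke^{-W_k(\hF)/\tau}-\tau\sum_k\hat p_k\log\hat p_k\le\min_kW_k(\hF)+\tau\log N .
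\]
For $\beta\in[0,\alpha-4h]$, the interval $[\beta+h,\beta+3h]$ contains some $\beta_k$. For this $k$ and every $\zeta$, we have $I_{\beta_k+h\zeta}\subset[\hQ(\beta),\hQ(\beta+1-\alpha+4h)]$. Finally, $N\le\alpha/(2h)$. \qed

\subsection{Proof of Lemma \ref{lem:dyadic}}
Let $y_j=\bQ(j2^{-m})$ for $0<j<2^m$, with $y_0=-\infty$, $y_{2^m}=\infty$ and $D(\pm\infty)=0$. For $y\in(y_j,y_{j+1}]$ write $j(y)=j$. Monotonicity of $\hF$ and $\bF$ gives
\begin{equation}\label{eq:sandwich}
D(y_{j(y)})-2^{-m}\le D(y-)\le D(y)\le D(y_{j(y)+1})+2^{-m}.
\end{equation}
For $1\le l\le m$, let $\mathcal D_l$ be the partition of $\R$ into $2^l$ right-closed blocks, cut at the $y_j$ with $j$ a multiple of $2^{m-l}$. Regard $D$ as a signed measure. By the binary expansion of $j$, each $D(y_j)$ is a sum of terms $D(B)$ with at most one block $B$ from each $\mathcal D_l$. The sum is empty for $j=0$ and $j=2^m$.

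Fix $l$, take independent uniform signs $(\sigma_B)_{B\in\mathcal D_l}$, and put $f_\sigma=\sum_B\sigma_B\one_B$. Since $|f_\sigma|\le1$, \eqref{eq:cov} gives
\[
\E\sum_{B\in\mathcal D_l}D(B)^2=\E_\sigma\operatorname{Var}\Big(\sum_iw_if_\sigma(\he_i)\Big)\le4V_n .
\]
By \eqref{eq:sandwich}, $\|D\|\le2^{-m}+\sum_l\big(\sum_{B\in\mathcal D_l}D(B)^2\big)^{1/2}$. Minkowski's inequality yields $\E\|D\|^2\le(2^{-m}+2m\sqrt{V_n})^2\le2^{-m}+8m^2V_n$.

For the second bound, let $j'(y)$ denote either $j(y)$ or $j(y)+1$. For $B\in\mathcal D_l$, let $E_B$ be the set of $y$ such that $B$ occurs in the expansion of $D(y_{j'(y)})$. These sets are disjoint for fixed $l$. So $\varphi_\sigma=\varphi\sum_B\sigma_B\one_{E_B}$ is bounded by $1$ in absolute value, and
\[
\Big|\sum_{B\in\mathcal D_l}\E\big[(\varphi\one_{E_B})(\he_0)\,D(B)\big]\Big|
=\Big|\E_\sigma\sum_iw_i\operatorname{Cov}\big(\varphi_\sigma(\he_0),f_\sigma(\he_i)\big)\Big|\le4A_n .
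\]
Summing over $l$ gives $|\E[\varphi(\he_0)D(y_{j'(\he_0)})]|\le4mA_n$. Now evaluate \eqref{eq:sandwich} at $y=\he_0$, multiply by $\varphi(\he_0)\in[0,1]$, and take expectations. \qed

\subsection{Proof of Lemma \ref{lem:exp}}
Write $z=\|D\|$ and $\lambda=R/(\tau h)$, so that $\kappa=1/h+\lambda$. The function $K'$ takes values in $[0,1]$ and is $1$-Lipschitz. Thus $0\le\psi_k\le1$ and $|\psi_k'|\le1/h$, and $\psi_k'$ is $2/h^2$-Lipschitz.

\paragraph{\it The linear term.}
Define
\begin{align*}
\ell_k&=\int\psi_k'(\bF(x))D(x)\,dx,\qquad \dot p_k=-\frac{p_k}{\tau}\Big(\ell_k-\sum_jp_j\ell_j\Big),\\
\dot\phi_k(y)&=\frac1hK'\Big(\frac{\bF(y)-\beta_k}{h}\Big)D(y)-\frac1hK'\Big(\frac{\bF(y)-\beta_k-1+\alpha}{h}\Big)D(y-),\\
\Phi_1(y)&=\sum_kp_k\dot\phi_k(y)+\sum_k\dot p_k\psi_k(\bF(y)).
\end{align*}
Note that $\int|\psi_k'(\bF(x))|\,dx\le R/h$. The first sum in $\Phi_1$ has the form $h^{-1}\{\varphi_1(y)D(y)-\varphi_2(y)D(y-)\}$, with nonrandom $\varphi_1,\varphi_2$ taking values in $[0,1]$. By Lemma~\ref{lem:dyadic}, its mean at $y=\he_0$ is at most $2h^{-1}(4mA_n+2^{-m})$ in absolute value. The second sum equals
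\[
-\frac1\tau\sum_kp_k\int\psi_k'(\bF(x))\,\big\{\psi_k(\bF(y))-\Phi_0(y)\big\}\,D(x)\,dx .
\]
The factor in braces lies in $[-1,1]$. By \eqref{eq:cov}, its product with $D(x)$ at $y=\he_0$ has mean at most $2A_n$ in absolute value. The second sum thus contributes at most $2\lambda A_n$. Adding the two bounds proves the second claim.

\paragraph{\it The selection probabilities.}
Let $S(x)_k=e^{x_k}/\sum_je^{x_j}$. Along the line $x+tv$, the first two derivatives of $S_k$ are $S_k(v_k-\bar v)$ and $S_k\{(v_k-\bar v)^2-\operatorname{var}v\}$. Here $\bar v$ and $\operatorname{var}v$ are the mean and variance under $S$. The $\ell^1$ norms of these derivatives are at most $\|v\|_\infty$ and $2\|v\|_\infty^2$. Writing $J$ for the Jacobian at $x$, we obtain
\begin{equation}\label{eq:soft}
\|Jv\|_1\le\|v\|_\infty,\quad \|S(x+v)-S(x)\|_1\le\|v\|_\infty,\quad \|S(x+v)-S(x)-Jv\|_1\le\|v\|_\infty^2 .
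\end{equation}
We use this at $x_k=-W_k(\bF)/\tau$. Then $\dot p=-J\ell/\tau$, so $\|\dot p\|_1\le\lambda z$.

\paragraph{\it The remainder.}
Suppose first that $z\le h$. If $\bF(x)$ is farther than $2h$ from both $\beta_k$ and $\beta_k+1-\alpha$, then $\psi_k'$ vanishes between $\bF(x)$ and $\hF(x)$. The other $x$ form a set of measure at most $R$. Hence
\[
|W_k(\hF)-W_k(\bF)|\le Rz/h,\qquad |W_k(\hF)-W_k(\bF)-\ell_k|\le Rz^2/h^2 .
\]
By \eqref{eq:soft},
\[
\|\hat p-p\|_1\le\lambda z,\qquad \|\hat p-p-\dot p\|_1\le(\lambda^2+\lambda/h)z^2 .
\]
Abbreviate $\psi_k=\psi_k(\bF(y))$. By \eqref{eq:phi}, $|\phi_k-\psi_k|\le2z/h$ and $|\phi_k-\psi_k-\dot\phi_k|\le z^2/h^2$. Since $\Phi=\sum_k\hat p_k\phi_k$,
\[
\Phi-\Phi_0-\Phi_1=\sum_kp_k(\phi_k-\psi_k-\dot\phi_k)+\sum_k(\hat p_k-p_k-\dot p_k)\psi_k+\sum_k(\hat p_k-p_k)(\phi_k-\psi_k).
\]
Its absolute value is at most $(h^{-2}+\lambda^2+3\lambda/h)z^2\le3\kappa^2z^2$.

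If $z>h$, then $\kappa z>1$. The bounds $|\Phi-\Phi_0|\le1$ and $|\Phi_1|\le(2/h+\lambda)z\le2\kappa z$ again give $3\kappa^2z^2$. \qed

\subsection{Proof of Theorem \ref{thm:main}}
\paragraph{\it Part (a).}
The function $\Phi_0$ is a mixture of indicators of the intervals $\{y:\beta\le\bF(y)<\beta+1-\alpha\}$. Each has $\bF$-mass exactly $1-\alpha$, so $|\E\Phi_0(\he_0)-(1-\alpha)|\le\Delta$. The coverage equals $\E\Phi(\he_0)$. The two lemmas give
\[
\gap(\Csoft)\le\Delta+8\kappa mA_n+2\kappa2^{-m}+3\kappa^2(8m^2V_n+2^{-m}).
\]
Use \eqref{eq:Delta} and $\kappa\ge2$.

\paragraph{\it Part (b).}
Let $U=\bF(\he_0)$, $\beta'=\beta+1-\alpha$ and $t>0$. For $p\in\{\beta,\beta'\}$ define
\[
E_p^+=\{U>p+t,\ \he_0\le\hQ(p)\},\qquad E_p^-=\{U<p-t,\ \he_0\ge\hQ(p)\}.
\]
Outside $E_\beta^+\cup E_{\beta'}^-$, the inequalities $\beta+t<U<\beta'-t$ imply coverage. Outside $E_\beta^-\cup E_{\beta'}^+$, coverage implies $\beta-t\le U\le\beta'+t$. Therefore
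\begin{equation}\label{eq:fixed}
\gap(\hC_\beta)\le\Delta+2t+2\max_{p,\pm}\Pb(E_p^\pm).
\end{equation}
The event $E_p^+$ is empty unless $p+t<1$. On it, $y=\bQ(p+t)$ satisfies $y<\he_0\le\hQ(p)$, so $\hF(y)<p$ and $D(y)<-t$. Likewise $E_p^-$ is empty unless $p>t$, and on it $D(\bQ(p-t))\ge t$. Chebyshev's inequality gives $\Pb(E_p^\pm)\le V_n/t^2$. Take $t=(2V_n)^{1/3}$.

\paragraph{\it Part (c).}
Let $\xi_0,\xi_i,\xi_j$ be centered indicators of events determined by the noise at $s_0,s_i,s_j$, respectively. Then $\E\xi_0\xi_i\xi_j$ is the covariance of any one of them with the product of the other two. That product takes values in an interval of length at most $1$. The vertex opposite the shortest side of the triangle $s_0s_is_j$ is at distance at least $\frac12\max\{d_{0i},d_{0j}\}$ from the other two. So \eqref{eq:cov} and \eqref{eq:three} give, for every $y$ and every interval $I$,
\begin{equation}\label{eq:local}
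\E\big[D(y)^2\one\{\he_0\in I\}\big]\le V_n\Pb(\he_0\in I)+T_n .
\end{equation}
Put $t_j=2^jt$ for $j\ge0$, and split $E_p^+$ according to the events $\{p+t_j<U\le p+2t_j\}$. The $j$th of these has probability at most $t_j+\Delta$. On its intersection with $E_p^+$, we have $D(\bQ(p+t_j))<-t_j$, as in part (b). By \eqref{eq:local},
\[
\Pb(E_p^+)\le\sum_{j\ge0}\frac{V_n(t_j+\Delta)+T_n}{t_j^2}=\frac{2V_n}{t}+\frac{4(V_n\Delta+T_n)}{3t^2}.
\]
The same holds for $E_p^-$. With $t=2V_n^{1/2}+T_n^{1/3}$, the right side of \eqref{eq:fixed} is at most $\frac53\Delta+6V_n^{1/2}+\frac{14}3T_n^{1/3}$. \qed

\subsection{Proof of Corollary \ref{cor:rate}}
We may assume $2L\delta_n\le1$. Let $r=1/(L\sqrt h)$. The sites with $|e_i|>r$ have total weight at most $\delta_n^2/r^2\le h/4$. Hence $F_\eps(y-r)-h/4\le\bF(y)\le F_\eps(y+r)+h/4$. It follows that $\{h\le\bF\le1-h\}$ has length at most $R_0$, and $\kappa\le\kappa_0$.

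\paragraph{\it Case (S).}
Let $H^2=\sum_{1\le i\ne j\le n}a(d_{ij})^2$. By the Cauchy--Schwarz inequality,
\[
V_n\le(\tfrac14+H)\sum_iw_i^2\le(\tfrac14+H)M_n .
\]
To bound $A_n$, partition $\R^d$ into $N_d$ cones with apex $s_0$ and angular diameter at most $\pi/3$. Two sites in one cone satisfy $d_{ij}\le\max\{d_{0i},d_{0j}\}$. List the sites of a cone by increasing distance from $s_0$, and let $a_1\ge a_2\ge\cdots$ be their values of $a(d_{0i})$. Then $\sum_k(k-1)a_k^2\le H^2$. The weights are at most $M_n$ and sum to at most $1$, so this cone contributes to $A_n$ at most
\[
M_n\sum_{k\le\lceil1/M_n\rceil}a_k\le M_n\Big(\frac14+H\Big(\sum_{1\le k<1/M_n}\frac1k\Big)^{1/2}\Big)\le M_n\Big(\frac14+H\sqrt{\log(e/M_n)}\Big).
\]
Moreover $\E[H\mid X(s_0)]\le H_0$.

\paragraph{\it Case (D).}
The open balls of radius $1/2$ around the calibration sites are disjoint. Comparison with an integral gives $\sup_s\sum_ia(|s-s_i|)\le C$, so $V_n,A_n\le CM_n$. For $k\ge2$, the $k$th nearest site to $s_0$ is at distance at least $ck^{1/d}$. Let $w_{(k)}$ be the weight of the $k$th nearest site. If $a(r)=O(r^{-3d/2})$, then
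\[
T_n\le C\sum_kw_{(k)}\min\{1,kM_n\}k^{-3/2}\le CM_n^2\sum_{k\le1/M_n}k^{-1/2}+CM_n^{3/2}\le3CM_n^{3/2}.
\]

In both cases, apply Theorem~\ref{thm:main} with $m=\lceil\log_2(2/M_n)\rceil$ and average over $\mathcal G$, either given $X(s_0)$ or unconditionally. \qed

\subsection{Proof of Proposition \ref{prop:dep}}\label{app:dep}
A tilde marks an object computed from $\eps_1,\dots,\eps_n$. The case $\delta_n=0$ is Theorem~\ref{thm:main}, and the case $\delta_n>1$ is trivial. Otherwise let $r=\delta_n^{2/3}$. Then $|e_0|\le r$, and the sites with $|e_i|>r$ have total weight at most $\delta_n^2/r^2=r$. Hence
\begin{equation}\label{eq:levy}
\tF(y-r)-r\le\hF(y)\le\tF(y+r)+r,\qquad \tQ(p-r)-r\le\hQ(p)\le\tQ(p+r)+r .
\end{equation}

For $\hC_\beta$, repeat the proof of Theorem~\ref{thm:main}(b) with the uniform variable $U=F_\eps(\eps_0)$ and the margin $t+r+2Lr$ in place of $t$. On $E_p^+$, the point $y=F_\eps^{-1}(p+r+t)$ satisfies $y<\eps_0-2r\le\tQ(p+r)$. So $\tF(y)-F_\eps(y)<-t$, which has probability at most $V_n/t^2$. The event $E_p^-$ is symmetric. The gap is at most $2(t+r+2Lr)+2V_n/t^2$, and we choose $t$ as before.

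For $\Csoft$ we may assume $r\le h/2$, since otherwise the bound exceeds $1$. Theorem~\ref{thm:main}(a) gives $|\E\widetilde\Phi(\eps_0)-(1-\alpha)|\le\mathcal E_m$. Also
\[
|\Phi(\he_0)-\widetilde\Phi(\eps_0)|\le\max_k|\phi_k(\he_0)-\tilde\phi_k(\eps_0)|+\min\{1,\|\hat p-\tilde p\|_1\}.
\]
By \eqref{eq:levy}, the numbers $\hF(\he_0)$, $\hF(\he_0-)$, $\tF(\eps_0)$ and $\tF(\eps_0-)$ all lie between $\tF((\eps_0-2r)-)-r$ and $\tF(\eps_0+2r)+r$. Apply Lemma~\ref{lem:dyadic} with $\varphi=1$ to the true noise and the test values $\eps_0\pm2r$. It shows that this range has expected length at most $2r+4Lr+2(4mA_n+2^{-m})$. By \eqref{eq:phi}, the first term therefore has mean at most $(4+8L)r/h+2\mathcal E_m$.

For the second term, the event $\|\tF-F_\eps\|>h/2$ has probability at most $\frac43\mathcal E_m$ by Lemma~\ref{lem:dyadic}. Off this event, for $u\in\{\beta_k,\beta_k+1-\alpha\}$,
\[
\E_\zeta\big[\tQ(u+r+h\zeta)-\tQ(u-r+h\zeta)\big]=\int\Big\{K\Big(\frac{\tF(y)-u+r}h\Big)-K\Big(\frac{\tF(y)-u-r}h\Big)\Big\}dy\le\frac{2rR}h,
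\]
because the integrand vanishes unless $|F_\eps(y)-u|\le2h$. With \eqref{eq:levy}, this gives $|W_k(\hF)-W_k(\tF)|\le4r(1+R/h)$. By \eqref{eq:soft}, $\|\hat p-\tilde p\|_1\le4r(1+R/h)/\tau$. Adding the contributions proves the claim. \qed

\subsection{A stationary field with hidden dependence}
Let $P$ be a law with density at most $2$. Let $\chi$ be measurable, with $|\chi|\le1$ and $\int\chi\,dP=0$. In this subsection $dP_\theta=(1+\theta\chi)\,dP$ for $|\theta|\le1$. For a given procedure, let $G_\theta(y)$ be the probability that its interval contains $y$ when the calibration data are i.i.d.\ from $P_\theta$.

\begin{lemma}\label{lem:field}
There is $c_d>0$ with the following property. Suppose that $0<\theta\le c_d$, and that $\frac12(G_\theta+G_{-\theta})\le G_0-0.3$ on a set $I$ with $P(I)>0$. Then there are two admissible fields with marginal $P$. Under the first, the coverage is $\int G_0\,dP$. Under the second, it is at most
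\[
\int G_0\,dP-c_d\min\big\{P(I),\,(n\theta^2)^{-1}\big\}.
\]
\end{lemma}

The idea is to tilt all calibration values in a common random direction, on an event where the test value lies in $I$. The random direction cancels the first-order effect on any small set of sites.

\begin{proof}
{\it Step 1: construction.}
Take a unit-rate Poisson process on $\R^d$, and retain the points that have no other point within distance $4$. An open ball of radius $2$ contains at most one retained point. A fair coin labels each retained point a \emph{source} or a \emph{target}. Let $q>0$ be the probability that the unit ball $B(0,1)$ contains a source. By stationarity, a ball of radius $r\le2$ contains a source with probability $qr^d$, and the same holds for targets. Define $\eta>0$ by $(1+2\eta)^d=1.1$.

Fix parameters $\nu\in(0,P(I)]$ and $t\in[0,1/2]$ with $\nu t^2\le1/(2n)$. Each source $x$ independently receives a value $\xi_x\sim P$. If $\xi_x\in I$, it becomes \emph{active} with probability $\nu/P(I)$. Thus a source is active with probability $\nu$. An active source gets an independent uniform sign $\sigma_x$, and all other sources have $\sigma_x=0$.

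The \emph{parents} of a target $x$ are the sources in the balls $B(x-s_j,1+\eta)$, $1\le j\le n$. Let $N_x$ be the sum of $\sigma$ over these parents. Given everything so far, the targets receive independent values $\xi_x\sim P_{\sin(tN_x)}$, each generated from its own uniform mark.

Set $\eps(s)=\xi_x$ on $B(x,1)$ for each source $x$, and on $B(x,\eta)$ for each target $x$. Elsewhere let $\eps$ equal an independent stationary background field with marginal $P$ and dependence range $1$, such as a transformed Gaussian field. The resulting field is stationary.

\medskip
{\it Step 2: admissibility.}
Two targets $x\ne x'$ have at most one common parent. Indeed, a common parent gives $|x-x'-(s_i-s_j)|<4$ for some $i,j$, and this forces $i\ne j$. The differences $s_i-s_j$ with $i\ne j$ are distinct and at least $100$ apart. So $(i,j)$ is determined, and with it the parent.

Condition on the points and labels, and fix a set $\mathcal K$ of $k$ retained points. We claim that
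\begin{equation}\label{eq:tv}
d_{\rm TV}\big(\operatorname{Law}(\xi_x:x\in\mathcal K),\,P^{\otimes k}\big)\le k(k-1)\nu t^2 .
\end{equation}
Call a source \emph{shared} if it is a parent of at least two targets in $\mathcal K$. For a target $x\in\mathcal K$, let $N_x'$ be the part of $N_x$ that comes from shared sources. It has at most $k-1$ terms, so $\E(N_x')^2\le(k-1)\nu$.

Condition further on the values and activity of all sources, and on the shared signs. The remaining signs are symmetric, and each affects at most one target in $\mathcal K$. As $P_\theta$ is affine in $\theta$, these targets are conditionally independent with laws $P_{\mu_x}$, where $\mu_x=\gamma_x\sin(tN_x')$. Here $\gamma_x$ is the conditional mean of $\cos(t(N_x-N_x'))$, which does not depend on the shared signs. Reversing all shared signs preserves their law and reverses every $\mu_x$. Given the source values and activity, the density of the target values with respect to the product of $P$ is therefore a mixture of the functions
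\[
\frac12\prod_x\big(1+\mu_x\chi(y_x)\big)+\frac12\prod_x\big(1-\mu_x\chi(y_x)\big)=1+\sum_{\substack{\mathcal B\ne\emptyset\\|\mathcal B|\text{ even}}}\ \prod_{x\in\mathcal B}\mu_x\chi(y_x).
\]
The terms of the last sum are orthogonal. With $\Sigma=\sum_x\mu_x^2$, the squared $L^2$ norm of the sum is at most $\cosh\Sigma-1$, which is at most $\Sigma^2$ when $\Sigma\le1$. The total variation distance from the product law is thus at most $\Sigma$, a bound that is trivial when $\Sigma>1$. The source values are i.i.d.\ from $P$, and $\E\Sigma\le k(k-1)\nu t^2$. This proves \eqref{eq:tv}. The case $k=1$ shows that the field has marginal $P$.

For $t=0$, the restrictions of the field to two sets more than $10$ apart are independent. Let $T_1,T_2$ be such sets, each a union of three cubes of total volume at most $b$. At most $k=O_d(1+b)$ retained points lie within distance $1$ of them. By \eqref{eq:tv}, the law of the field on $T_1\cup T_2$ is within $k^2/(2n)$ in total variation of its law for $t=0$. Hence $\tilde\alpha(T_1,T_2)\le3k^2/(2n)\le g(b)/n$.

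Finally, $\eps(s)$ depends only on the background at $s$ and on the marked Poisson points within distance $6$ of $s,s-s_1,\dots,s-s_n$. Sets more than $3|s_n|$ apart are therefore independent, and the field is admissible.

\medskip
{\it Step 3: the law of the data.}
The points $0$, $\pm s_i$ and $s_i-s_j$, for $1\le i\ne j\le n$, are distinct and at least $100$ apart. Their neighborhoods of radius $6$ carry independent inputs. Condition on the inputs near $0$ and near all $-s_j$. They determine $\eps_0$.

Let $\sigma_0$ be the value of $\sigma$ at the source in $B(0,1)$, or $0$ if there is none. Let $E$ be the event that $B(0,1+2\eta)\setminus B(0,1)$ contains an active source. Then $\Pb(E)=q\nu/10$.

With probability $q\eta^d$, the site $s_i$ lies in the ball of a target $x$. Otherwise $\eps_i$ has law $P$. In the first case,
\[
B(0,1)\subset B(x-s_i,1+\eta)\subset B(0,1+2\eta).
\]
Off $E$, it follows that $N_x$ equals $\sigma_0$ plus $n-1$ independent symmetric variables in $\{0,\pm1\}$. Each of these is nonzero with probability $\nu'=q(1+\eta)^d\nu\le\nu$. Different sites $s_i$ use disjoint remaining inputs. So off $E$, the values $\eps_1,\dots,\eps_n$ are conditionally i.i.d.\ from $P_{\sigma_0\vartheta(t)}$, where
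\[
\vartheta(t)=q\eta^d\,\sin t\,\big(1-\nu'(1-\cos t)\big)^{n-1}.
\]

\medskip
{\it Step 4: choice of parameters.}
The first field has $t=0$, for which $\eps_0,\dots,\eps_n$ are i.i.d.\ from $P$. For the second, put $t_0=2\theta/(q\eta^d)$, which is at most $1/2$ if $c_d$ is small. Put $\nu=\min\{P(I),1/(2nt_0^2)\}$. Then $\vartheta(t_0)\ge q\eta^d\cdot0.9\,t_0\cdot\frac34>\theta$, so some $t\in(0,t_0)$ has $\vartheta(t)=\theta$.

The event $\{\sigma_0\ne0\}$ has probability $q\nu$ and is disjoint from $E$. On it, $\eps_0\in I$, and $\sigma_0$ is a uniform sign independent of $\eps_0$. Since $\eps_0\sim P$,
\[
\Pb(\eps_0\in\hC)-\int G_0\,dP\le\E\big[(G_{\sigma_0\theta}-G_0)(\eps_0)\,\one\{\sigma_0\ne0\}\big]+\Pb(E)\le-0.3q\nu+0.1q\nu .
\]
As $\nu\ge\frac18(q\eta^d)^2\min\{P(I),(n\theta^2)^{-1}\}$, the lemma follows.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}
Write $F_\theta$ and $Q_\theta$ for the CDF and quantile function of $P_\theta$. For i.i.d.\ data, $\Pb(\|\hF-F_\theta\|>x)\le2e^{-2nx^2}$ \citep{massart}. So with probability at least $0.99$,
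\begin{equation}\label{eq:dkw}
|F_\theta(\hQ(p))-p|\le2/\sqrt n\qquad\text{for all }p\in(0,1].
\end{equation}

\paragraph{\it A common step for (a) and (b).}
The family in the definition of accuracy has the form required by Lemma~\ref{lem:field}, with $\chi(y)=(\frac12-y)/(\frac32-y)$ on $[0,1]$. For $|\theta|\le1/4$, its densities lie in $[3/8,2]$ and have slope at most $-3/4$.

Fix $p\in(0,1)$ and put $v_\theta=Q_\theta(p)$. Let $\rho>0$ be small. Suppose that for each $\theta\in[0,1/4]$, with probability at least $0.9$, the endpoints $u\le v$ of the interval satisfy
\begin{equation}\label{eq:loc}
|v-v_\theta|\le\rho,\qquad u\le v_\theta-2\rho .
\end{equation}
Since $F_\theta(y)=F_0(y)+\theta y(1-y)/2$, we have $v_0-v_\theta\ge\theta v_0(1-v_0)/4$. Take $\theta=12\rho/(v_0(1-v_0))$, so that $v_\theta\le v_0-3\rho$. On $I=(v_0-2\rho,v_0-\rho)$ we then have $G_0\ge0.9$, $G_\theta\le0.1$ and $G_{-\theta}\le1$. Also $P_0(I)\ge\rho/2$. Lemma~\ref{lem:field} gives two admissible fields, with coverages
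\begin{equation}\label{eq:two}
\int G_0\,dP_0\qquad\text{and at most}\qquad\int G_0\,dP_0-c\min\{\rho,(n\rho^2)^{-1}\}.
\end{equation}

\paragraph{\it Part (a).}
Let $p=1-\alpha$ and $h'=\max\{h,n^{-1/3}\}$. The shortest interval of mass $1-\alpha$ is $[0,v_\theta]$, and $v_\theta\ge1/4$. Consider an interval with endpoints $u\le v$, mass at least $1-\alpha-h'$ and length at most $v_\theta+h'$. Let $u_+=\max\{u,0\}$. Then $[u_+,u_++v_\theta]$ has mass at least $1-\alpha-3h'$. On the other hand, translating $[0,v_\theta]$ by $u_+$ loses mass at least $\frac14\min\{3u_+/4,\,3/8\}$. For $h'<1/32$ this gives $u_+\le16h'$, and so $v\le v_\theta+17h'$. The mass condition also gives $v\ge v_\theta-3h'$.

Thus \eqref{eq:loc} holds with $\rho=17h'$ when $h_0$ is small and $n_0$ is large. One of the two coverages in \eqref{eq:two} is at least half their difference away from $1-\alpha$. This proves the lower bound.

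For the converse, $P_0$ has density at least $1/2$ on $[0,1]$, so $R\le16h$ and $\kappa\le17/h$. Theorem~\ref{thm:main}(a) with $m=\lceil\log_2n\rceil$ bounds the gap. For accuracy, work on the event \eqref{eq:dkw}. Every $I_\beta$ then has mass at least $1-\alpha-4h$, and $|\hQ-Q_\theta|\le6h$ on $(0,1]$. Since $Q_\theta$ is $\frac83$-Lipschitz, we get $|I_{\beta_k+h\zeta}|\le W_k(\hF)+Ch$ for all $k$ and $\zeta$, and $W_1(\hF)\le v_\theta+Ch$. The selected index satisfies $W_k(\hF)\le W_1(\hF)+h\log(100N)$ with probability at least $0.99$. This gives the stated accuracy.

\paragraph{\it Part (b).}
Let $p=\beta+1-\alpha$. By \eqref{eq:dkw}, condition \eqref{eq:loc} holds with $\rho=n^{-1/3}$ for large $n$. For i.i.d.\ data the rank of $\eps_0$ is uniform, so
\[
\int G_0\,dP_0=\frac{\lceil np\rceil-\lceil n\beta\rceil}{n+1}\le1-\alpha+\frac1n .
\]
The second field in \eqref{eq:two} proves the claim.

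\paragraph{\it Part (c).}
We apply Lemma~\ref{lem:field} to a different family. Let $P$ be uniform on $[0,1]$, and take
\[
\chi(y)=\cos(8\pi y/\alpha)\,\one\{3\alpha/4\le y\le\alpha\},\qquad \theta=\frac{160\pi}{\alpha\sqrt n},\qquad I=(0.6\alpha,\,0.7\alpha).
\]
Then $F_{\pm\theta}(y)=y\pm20n^{-1/2}\sin(8\pi y/\alpha)$ on $[3\alpha/4,\alpha]$, and $F_{\pm\theta}(y)=y$ elsewhere in $[0,1]$. For large $n$ the densities are at least $1/2$. On the event \eqref{eq:dkw}, all empirical quantiles at levels in $(0,1]$ are then within $4/\sqrt n$ of the true ones.

Under either of $P_{\pm\theta}$, the population width at $\beta$ is $1-\alpha+\beta-Q_{\pm\theta}(\beta)$, because $1-\alpha>\alpha$. It equals $1-\alpha$ for $\beta\le3\alpha/4$, and its minimum is $1-\alpha-20/\sqrt n$. Empirical widths are within $8/\sqrt n$ of these values for $\beta>0$, and $|I_0|=\infty$. So $\beta^*>3\alpha/4$, and the left endpoint is at least $3\alpha/4-4/\sqrt n$. Hence $G_{\pm\theta}\le0.01$ on $I$ for large $n$.

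Under $P$, let $k=\lfloor n(1-\alpha)\rfloor$. The interval $I_{\beta^*}$ is the almost surely unique shortest one among $[\eps_{(j)},\eps_{(j+k)}]$, $1\le j\le n-k$, where $\eps_{(j)}$ are the order statistics. Its law is invariant under $y\mapsto1-y$, so its midpoint is at most $1/2$ with probability at least $1/2$. On the event \eqref{eq:dkw}, its length is within $8/\sqrt n$ of $1-\alpha$. When both events occur, it contains $[\alpha/2+4/\sqrt n,\;1-\alpha-8/\sqrt n]$. Hence $G_0\ge0.49$ on $I$ for large $n$.

Finally, $\int G_0\,dP=\E|I_{\beta^*}|\le\E[\eps_{(1+k)}-\eps_{(1)}]=k/(n+1)\le1-\alpha$. Neither $P(I)$ nor $n\theta^2$ depends on $n$, so Lemma~\ref{lem:field} gives an admissible field with coverage at most $1-\alpha-c$. \qed

\end{document}
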